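Claude

*Autonomous unpublished manuscript*

LIMIT THEOREMS FOR HIERARCHIES OF RISK AND AMBIGUOUS REGRET

**Abstract**

A regret function turns one measure of risk into another, which allows for one more level of doubt about probabilities. This article asks what happens when the same step is taken $n$ times and $n\to\infty$, the step being allowed to depend on $n$. For bounded losses on an atomless probability space, starting from expected loss, we find all possible limits and a necessary and sufficient condition for convergence. When one strictly averse regret function is kept and the losses are rescaled, the nontrivial limits form a family of "stable laws," whose domains of attraction we determine exactly. The quadratic case gives a Fisher–Rao penalty and a two-parameter minimization formula. We also characterize the limits that can be reached in a single step.

**Keywords:** *risk quantification, regret, optimized certainty equivalents, stochastic ambiguity, duality, epi-convergence, regular variation, Fisher–Rao distance*

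## 1 Ambiguity upon ambiguity

A decision maker who distrusts a probability model can guard against nearby models. The resulting assessment can be distrusted in turn, and nothing in the procedure says when to stop. Convex analysis gives this regress an exact form. Rockafellar [12, Theorem 4] combines a risk quantifier $\mathcal R$ and a regret function $v$ into

$$T_v\mathcal R(X)=\inf_{C\in\mathbb R}\{\,C+\mathcal R(v(X-C))\,\}, \tag{1.1}$$

and shows that the outcome satisfies the axioms imposed on $\mathcal R$. When $\mathcal R$ is the expectation $E$, this is the optimized certainty equivalent of Ben-Tal and Teboulle [2]. On the dual side [12, Theorem 5], a penalty $\mathcal J$ on probability densities is replaced, up to closure, by

$$Q\ \mapsto\ \inf_{\bar Q}\{\,E[\bar Q\,k(Q/\bar Q)]+\mathcal J(\bar Q)\,\},\qquad k=v^*. \tag{1.2}$$

The step can therefore be repeated, and $T_v^nE$ charges for a model by the cheapest chain of $n$ revisions leading to it.

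What becomes of such a hierarchy as it grows deep? As with sums of independent random variables, the steps generally have to weaken as their number grows, so we study $T_{v_n}^nE$. The answer resembles the classical theory of those sums. Theorems 1 and 2 describe all limits, in primal and dual form, through a convex function of one variable. Theorem 3 shows to what extent the limit determines that function, and so gives a convergence criterion. Theorem 4 finds the stable limits and their domains of attraction, and Theorem 5 is the central limit theorem. Theorem 6 decides when the limit is again an optimized certainty equivalent.

Two-level models are familiar, for instance from Cerreia-Vioglio et al. [5] and Jin et al. [9], in the framework of variational preferences [10]. The closest work on many levels is that of Pavlichin and Weissman [11]. They studied chains of Kullback–Leibler divergences on a finite set and found the Fisher–Rao geodesic in the limit. The appearance of that geometry in Theorem 5 is thus, for relative entropy, their discovery. Cherny and Filipović [6] obtained generators, a product formula and a uniqueness theorem for semigroups of concave distortions, where only a scalar function is iterated. Limits of iterated risk evaluations with control representations also occur in [3, 8], but there each step advances a random process. Here the loss stays fixed and the doubt accumulates. What appears to be new is the treatment of arbitrary regret functions, with no smoothness, growth or finiteness assumption, together with the converse statements and the classifications.

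Throughout, $(\Omega,\mathcal F,P_0)$ is an atomless probability space and losses belong to $\mathcal L^\infty$. We depart from the $\mathcal L^2$ setting of [12] because exponential regret already involves $n$-fold iterated exponential moments at level $n$. A *risk quantifier* will be a convex, monotone functional $\mathcal R$ on $\mathcal L^\infty$ with

$$\mathcal R(X+C)=\mathcal R(X)+C,\qquad E[X]\le \mathcal R(X)\le \sup X. \tag{1.3}$$

Any monotone functional with the first property is 1-Lipschitz on $\mathcal L^\infty$. This lets us reduce several assertions to *simple* $X$, those with finitely many values.

A *regret function* is a lower semicontinuous, convex, nondecreasing $v:\mathbb R\to(-\infty,\infty]$ with $v(0)=0$ and $v(x)\ge x$. It is *strictly averse* if $v(x)>x$ for $x\neq0$. In (1.1), $C$ ranges over the numbers for which $v(X-C)$ is bounded, and $T_v\mathcal R$ is then again a risk quantifier. It is unchanged when $v$ is replaced by a *translate* $v(\cdot+s)-s$, where $v(s)=s$. Convergence of risk quantifiers always means pointwise convergence on $\mathcal L^\infty$.

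## 2 What does a deep hierarchy converge to?

Put $h=n(v-\mathrm{id})$. Since $c+v(Y-c)=Y+n^{-1}h(Y-c)$, unwinding (1.1) gives

$$T_v^n\mathcal R(X)=\inf\Big\{\mathcal R(Y^n)\ \Big|\ Y^0\ge X,\ \ Y^i-Y^{i-1}\ge \tfrac1n\,h(Y^{i-1}-c^i)\ \text{ for } 1\le i\le n\Big\}, \tag{2.1}$$

where $Y^i\in\mathcal L^\infty$ and $c^i\in\mathbb R$. By monotonicity, the infimum is unchanged if the constraints are taken as equations.

Let $\mathcal H$ be the set of lower semicontinuous convex functions $h:\mathbb R\to[0,\infty]$ with $h(0)=0$. We call them *generators*. Under epi-convergence $\mathcal H$ is a compact metrizable space, and $h_n\to h$ implies

$$\begin{array}{l}\liminf h_n(x_n)\ge h(x)\ \text{ whenever } x_n\to x,\\ h_n\to h\ \text{ uniformly on compact subsets of }\operatorname{int}\operatorname{dom}h;\end{array} \tag{2.2}$$

see [14, Chapter 7]. In particular $h_n(x)\to h(x)$ except possibly at the endpoints of $\operatorname{dom}h$. The Lipschitz envelopes

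$$h^{[L]}(x)=\inf_y\{h(y)+L|x-y|\}$$

have the same zeros as $h$. As $L\to\infty$ they increase to $h$ and converge to it in $\mathcal H$. The indicator of an interval $I$, equal to $0$ on $I$ and $\infty$ elsewhere, is written $\delta_I$.

An *$h$-path* consists of a Lipschitz function $c_t$ on $[0,1]$ and a bounded measurable function $Y_t(\omega)$, Lipschitz in $t$ uniformly in $\omega$, such that for each $\omega$

$$\dot Y_t\ge h(Y_t-c_t)\quad\text{for almost every } t. \tag{2.3}$$

The continuous counterpart of (2.1) is

$$S_h\mathcal R(X)=\inf\{\,\mathcal R(Y_1)\mid (Y,c)\text{ an $h$-path},\ Y_0\ge X\,\},\qquad \mathcal R_h=S_hE. \tag{2.4}$$

Convex combinations of $h$-paths are $h$-paths, $Y_t$ is nondecreasing in $t$, and $Y\equiv c\equiv\sup X$ is always admissible. Hence $S_h\mathcal R$ is a risk quantifier. For $h=\delta_{\{0\}}$ every path has $Y_t=c_t$, so that $S_h\mathcal R=\sup$.

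**Theorem 1: limits of hierarchies.** *Let $\mathcal R$ be a risk quantifier and $X\in\mathcal L^\infty$. If $v_n$ are regret functions with $n(v_n-\mathrm{id})\to h$ in $\mathcal H$, then*

$$T_{v_n}^n\mathcal R(X)\to S_h\mathcal R(X). \tag{2.5}$$

*The value $S_h\mathcal R(X)$ is continuous in $h$, and, with $v$ ranging over all regret functions,*

$$\sup_v\big|\,T_v^n\mathcal R(X)-S_{n(v-\mathrm{id})}\mathcal R(X)\,\big|\to0. \tag{2.6}$$

*The possible limits of sequences $T_{v_n}^n\mathcal R$ are exactly the quantifiers $S_h\mathcal R$ with $h\in\mathcal H$.*

**Proof.** Write $h_n=n(v_n-\mathrm{id})$.

*Upper bound.* If $h=\delta_{\{0\}}$, use (1.3). Otherwise choose $u\in\operatorname{int}\operatorname{dom}h$. Take an $h$-path $(Y,c)$ with $Y_0\ge X$. For $\theta\in(0,1)$, let $(\tilde Y,\tilde c)$ be $\theta$ times this path plus $1-\theta$ times the $h$-path

$$\big(\sup X+th(u),\ \ \sup X+th(u)-u\big).$$

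Then $\tilde Y-\tilde c=\theta(Y-c)+(1-\theta)u$ stays in a compact subinterval of $\operatorname{int}\operatorname{dom}h$. On that interval $h$ is Lipschitz and $h_n\to h$ uniformly. So there are constants $\eta_n\to0$ with

$$\tilde Y_{i/n}-\tilde Y_{(i-1)/n}\ge\tfrac1n\big[h_n(\tilde Y_{(i-1)/n}-\tilde c_{(i-1)/n})-\eta_n\big].$$

The choice $Y^i=\tilde Y_{i/n}+\eta_n i/n$, $c^i=\tilde c_{(i-1)/n}+\eta_n(i-1)/n$ is feasible in (2.1). Thus $\limsup T_{v_n}^n\mathcal R(X)\le\mathcal R(\tilde Y_1)$. Let $\theta\to1$ and minimize over paths.

*Lower bound.* We may assume that $X\ge0$ takes $d$ values, each with probability at least $\mu>0$. Pass to a subsequence along which $T_{v_n}^n\mathcal R(X)$ tends to its lower limit $r$. Choose $Y^i,c^i$ that satisfy the constraints in (2.1) as equations and are optimal to within $1/n$. The $Y^i$ are functions of $X$, and we view them as vectors in $\mathbb R^d$. They increase with $i$, and $E[Y^n]\le\mathcal R(Y^n)\le\sup X+1$. Therefore

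$$0\le Y^i\le K:=(\sup X+1)/\mu .$$

Project each $c^i$ onto $[0,K]$. This preserves the inequalities in (2.1), because $h_n$ is monotone on each side of $0$.

We now smooth in time. Fix $\gamma\in(0,1)$, let $m=\lceil\gamma n\rceil$, and set

$$\bar Y^i=\frac1m\sum_{j=0}^{m-1}Y^{i+j},\qquad \bar c^{\,i}=\frac1m\sum_{j=0}^{m-1}c^{i+j}\qquad(i\le n-m+1).$$

By convexity of $h_n$, these averages still satisfy the inequalities in (2.1). Their increments are at most $K/(\gamma n)$ in absolute value, and $X\le\bar Y^i\le Y^n$. Place them at the times $i/n$, with $\bar c^{\,0}=\bar c^{\,1}$, and interpolate linearly. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,1-\gamma]$ to a Lipschitz pair $(Y,c)$ with $X\le Y_t\le K$ and $\mathcal R(Y_{1-\gamma})\le r$. Fatou's lemma and (2.2) give

$$Y_t-Y_s\ge\int_s^t h(Y_\tau-c_\tau)\,d\tau\qquad(0\le s\le t\le1-\gamma).$$

It remains to recover the lost time. Put $\hat Y_t=Y_{(1-\gamma)t}$, $\hat c_t=c_{(1-\gamma)t}$, and

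$$D_t=\frac{\gamma}{1-\gamma}\sum_{j=1}^d\big(\hat Y_t(j)-\hat Y_0(j)\big).$$

Every component of $\hat Y$ is nondecreasing, so

$$h(\hat Y_t-\hat c_t)\le\frac1{1-\gamma}\,\frac{d}{dt}\hat Y_t\le\frac{d}{dt}(\hat Y_t+D_t).$$

Thus $(\hat Y+D,\hat c+D)$ is an $h$-path, and $S_h\mathcal R(X)\le r+\gamma dK/(1-\gamma)$. Letting $\gamma\to0$ proves (2.5). The argument applies equally along any subsequence of indices $n$.

*The other assertions.* Every $h$ arises in (2.5), from $v_n=\mathrm{id}+h^{[n]}/n$. By compactness of $\mathcal H$ there are no other limits.

Suppose $f_j\to h$ in $\mathcal H$. Choose increasing $n_j$ so that $f_j^{[n_j]}$ is within $1/j$ of $f_j$, and the corresponding $n_j$-level value is within $1/j$ of $S_{f_j}\mathcal R(X)$. Then (2.5) gives $S_{f_j}\mathcal R(X)\to S_h\mathcal R(X)$.

Finally, a sequence $v_n$ violating (2.6) would have a subsequence along which $n(v_n-\mathrm{id})$ converges. Both terms in (2.6) would then have the same limit. □

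For a fixed strictly averse $v$ we have $n(v-\mathrm{id})\to\delta_{\{0\}}$, so undiminished doubt always ends in the worst case.

To dualize the limits, define a *density path* to be a bounded measurable function $Q_t(\omega)$, Lipschitz in $t$ uniformly in $\omega$, with $\inf Q>0$, $E[Q_t]=1$ and $Q_0=1$.

**Theorem 2: dualization by least action.** *For $h\in\mathcal H$ and $X\in\mathcal L^\infty$,*

$$\mathcal R_h(X)=\sup_{\text{density paths}}\Big\{E[XQ_1]-\int_0^1E\big[Q_t\,h^*(\dot Q_t/Q_t)\big]\,dt\Big\}. \tag{2.7}$$

**Proof.** For an $h$-path and a density path, (2.3) and Fenchel's inequality give

$$\frac d{dt}\big[Q_tY_{1-t}\big]\le\dot Q_t\,c_{1-t}+Q_t\,h^*(\dot Q_t/Q_t).$$

Integrate and take expectations. Since $E[\dot Q_t]=0$ for almost every $t$, this proves "$\ge$".

For the converse we may take $X$ simple and work on the finite space that it generates. Suppose first that $h$ is $L$-Lipschitz, and let $v=\mathrm{id}+h/n$ with $n>L$. The conjugate of $v$ is $k(q)=n^{-1}h^*(n(q-1))$, which is infinite unless $|q-1|\le L/n$. For a positive density $\bar Q$, the duality formula of [2, Theorem 4.2] reads

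$$\inf_C\{C+E[\bar Q\,v(X-C)]\}=\max_{Q\ge0,\ E[Q]=1}\{E[XQ]-E[\bar Q\,k(Q/\bar Q)]\}.$$

Apply it $n$ times, each time exchanging $\inf_C$ with the preceding maximum by the minimax theorem. This yields positive densities $Q^0=1,Q^1,\dots,Q^n$ with

$$T_v^nE(X)=E[XQ^n]-\sum_{i=1}^nE\big[Q^{i-1}k(Q^i/Q^{i-1})\big]. \tag{2.8}$$

They satisfy $Q^i\le e^L$ and $|Q^i-Q^{i-1}|\le\eta:=Le^L/n$.

Let $Q_t$ be their linear interpolation, so that $Q_t+\eta\ge Q^{i-1}$ on the $i$th time interval. The function $q\mapsto q\,h^*(u/q)$ is nonnegative and nonincreasing on $q>0$, since $h^*\ge0=h^*(0)$. Hence the integral in (2.7) along the density path $(Q_t+\eta)/(1+\eta)$ is at most the sum in (2.8). The supremum in (2.7) is therefore at least $T_v^nE(X)-2\eta\|X\|_\infty$, which tends to $\mathcal R_h(X)$.

For general $h$ we have $h^*\le(h^{[L]})^*$. The supremum is then at least $\mathcal R_{h^{[L]}}(X)$, and this tends to $\mathcal R_h(X)$ by Theorem 1. □

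## 3 What does the limit remember?

Two kinds of information about $h$ are visibly lost in $\mathcal R_h$. If $h(s)=0$, the *translate* $h(\cdot+s)$ gives the same quantifier, since $c$ can be shifted. If the zero set of $h$ is unbounded, then $Y\equiv X$ is admissible with a suitable constant $c$, and $\mathcal R_h=E$. We will show that nothing else is lost. The corresponding fact for one level is in [2] and [4, Theorem 1].

Let $h$ have a bounded zero set $Z=[-a,b]$. Denote by $I_-$ and $I_+$ the interiors of the parts of $\operatorname{dom}h$ to the left and right of $Z$. Either may be empty.

Let $\Phi_t^{[L]}$ be the flow of $\dot y=h^{[L]}(y)$, and put $\Phi_t=\sup_L\Phi_t^{[L]}$ for $t>0$. Each $\Phi_t^{[L]}$ is a regret function, being a limit of compositions of the maps $\mathrm{id}+th^{[L]}/m$. Hence so is $\Phi_t$, and its fixed points form $Z$. Passing to the limit in the travel times $\int ds/h^{[L]}(s)$ gives two further facts.

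- On $I_\pm$, $\Phi_t$ follows the ordinary solution of $\dot y=h(y)$ for as long as that solution stays in $I_\pm$, and then
$$\Phi_t'(y)=h(\Phi_t(y))/h(y). \tag{3.1}$$
Solutions in $I_+$ exist for all negative times and tend to $b$ as $t\to-\infty$. Solutions in $I_-$ exist for all positive times and tend to $-a$ as $t\to\infty$.
- The region where $h=\infty$ is crossed instantly. Thus $\Phi_t$ is constant on $(-\infty,-a)\setminus I_-$. For $y>b$, we have $\Phi_t(y)=\infty$ if $y\notin I_+$ or if the solution from $y$ leaves $I_+$ before time $t$.

The flow can be read off from rare events. Choose events $A_\varepsilon$ of probability $\varepsilon$ and write

$$\mathcal R^\circ(x)=\lim_{\varepsilon\searrow0}\varepsilon^{-1}\mathcal R(x1_{A_\varepsilon})$$

when the limit exists in $(-\infty,\infty]$.

**Lemma.** *If the fixed points of a regret function $w$ form a bounded interval $[-a,b]$, then*

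$$(T_wE)^\circ(x)=\begin{cases}a+w(x-a)&\text{for }x\ge0,\\ -b+w(x+b)&\text{for }x\le0,\end{cases} \tag{3.2}$$

*and this function determines $w$ up to translation. If $h\in\mathcal H$ has a bounded zero set, then $\mathcal R_h^\circ=(T_{\Phi_1}E)^\circ$.*

**Proof.** With $g=w-\mathrm{id}$,

$$\varepsilon^{-1}T_wE(x1_{A_\varepsilon})=x+\inf_C\{g(x-C)+(\varepsilon^{-1}-1)g(-C)\}.$$

The function $g$ is nonnegative and has compact level sets. So the right side increases to $x+\min_{u\in[-a,b]}g(x+u)$, which is (3.2). The fixed points of (3.2) form the interval $[-a-b,a+b]$. Two regret functions giving the same (3.2) can therefore be translated to have the same fixed points, and then they agree everywhere.

For the second part, Jensen's inequality lets us restrict to paths that are constant on $A_\varepsilon$ and on its complement. Thus

$$\varepsilon^{-1}\mathcal R_h(x1_{A_\varepsilon})=\inf\{\,y_1+(\varepsilon^{-1}-1)z_1\,\}, \tag{3.3}$$

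taken over Lipschitz scalar functions with $y_0\ge x$, $z_0\ge0$, $\dot y\ge h(y-c)$ and $\dot z\ge h(z-c)$. This increases as $\varepsilon\searrow0$. By Theorem 1 it is also the supremum over $L$ of the same expression for $h^{[L]}$. The two suprema commute, so we may assume that $h$ is $L$-Lipschitz.

Let $\tilde h(y)=\min_{u\in Z}h(y+u)$. This equals $h(y-a)$ for $y\ge0$ and $h(y+b)$ for $y\le0$. Its time-one flow $\tilde\Phi_1$ is therefore the right side of (3.2) with $w=\Phi_1$. Taking $z\equiv0$, and $c\equiv a$ or $c\equiv-b$ according to the sign of $x$, bounds (3.3) above by $\tilde\Phi_1(x)$.

Since $y_1\ge x$, nearly optimal paths have $0\le z_t\le z_1=O(\varepsilon)$, and so $\int_0^1h(z_t-c_t)\,dt\to0$. By convexity, for each $\eta>0$ there is $\kappa$ with $\operatorname{dist}(\cdot,Z)\le\eta+\kappa h$. It follows that $\int_0^1\operatorname{dist}(-c_t,Z)\,dt\to0$. But

$$\dot y_t\ge\tilde h(y_t)-L\operatorname{dist}(-c_t,Z),$$

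so Gronwall's inequality gives $y_1\ge\tilde\Phi_1(x)-o(1)$. □

What remains is to recover a vector field from its time-one map. We use the classical method of regular iteration; see Szekeres [15], and compare [6] for distortions.

**Theorem 3: identification and the convergence criterion.** *One has $\mathcal R_h=E$ exactly when $h$ has an unbounded zero set. Two generators with bounded zero sets give the same $\mathcal R_h$ exactly when they are translates of each other.*

*Consequently $T_{v_n}^nE$ converges if and only if the cluster points of $n(v_n-\mathrm{id})$ in $\mathcal H$ either all have unbounded zero sets or are all translates of one generator. If $h$ vanishes only at $0$, then*

$$T_{v_n}^nE\to\mathcal R_h\quad\Longleftrightarrow\quad n(v_n-\mathrm{id})\to h. \tag{3.4}$$

**Proof.** Let $h$ have a bounded zero set. By the Lemma, $\mathcal R_h^\circ\ne\mathrm{id}$, so $\mathcal R_h\ne E$. Moreover $\mathcal R_h$ determines $\Phi_1$ up to translation. Translating $h$ translates $\Phi_1$, so it suffices to recover $h$ from $\Phi_1$.

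The set $Z$ consists of the fixed points of $\Phi_1$. The interval $I_+$ is the image under $\Phi_1$ of the interior of $\{y>b\mid\Phi_1(y)<\infty\}$. The interval $I_-$ is the largest open subinterval of $(-\infty,-a)$ on which $\Phi_1$ is strictly increasing.

Take $\xi$ such that $\xi$ and $\Phi_1(\xi)$ lie in $I_+$, and let $y_t$ be the solution with $y_0=\xi$. Let $\lambda$ be the right derivative of $h$ at $b$, which is finite. Almost everywhere $\frac d{dt}\log h(y_t)=h'(y_t)$, and this tends to $\lambda$ as $t\to-\infty$. Hence $h(y_{s-j})/h(y_{-j})\to e^{\lambda s}$ as $j\to\infty$, uniformly for $s\in[0,1]$. By (3.1), $e^\lambda=\lim_j\Phi_1'(y_{-j})$, so $\Phi_1$ determines $\lambda$. Integration gives

$$\lim_{j\to\infty}\frac{y_{t-j}-y_{-j}}{y_{1-j}-y_{-j}}=\frac{\int_0^te^{\lambda s}\,ds}{\int_0^1e^{\lambda s}\,ds}\qquad(0\le t\le1). \tag{3.5}$$

For integer $j$, the left side is computed from the points $\xi$ and $y_t$ by iterating the inverse of $\Phi_1$. The right side is strictly increasing in $t$. So $\Phi_1$ determines the travel time $\int_\xi^y ds/h(s)$ for every $y\in[\xi,\Phi_1(\xi)]$, and hence $h$ on that interval. Such intervals cover $I_+$.

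On $I_-$ the same argument applies, with forward iterates and the left derivative of $h$ at $-a$. The values of $h$ at the endpoints of its domain follow from convexity and lower semicontinuity.

The assertions about convergence now follow from Theorem 1 and the compactness of $\mathcal H$. □

## 4 Which limits come from a single regret function?

Fix a strictly averse $v$ and put $g=v-\mathrm{id}$. The natural way to weaken each level is to lower the stakes. For constants $s_n>0$, consider

$$\mathcal R_n(X)=s_n^{-1}\,T_v^nE(s_nX). \tag{4.1}$$

This is $T_{v_n}^nE(X)$ for $v_n(x)=v(s_nx)/s_n$, and the associated generators are

$$h_n(x)=n\,g(s_nx)/s_n. \tag{4.2}$$

Call a limit *nontrivial* if it is neither $E$ nor $\sup$. Whether one exists depends on the two functions

$$G(s)=\min\{g(s),g(-s)\},\qquad W(\varepsilon)=\text{length of }\{x\mid g(x)\le\varepsilon|x|\}. \tag{4.3}$$

Note that $0<G(s)\le g(-s)\le s$ for $s>0$. A positive function $f$ is *regularly varying* at $0$ with index $p$ if $f(xs)/f(s)\to x^p$ as $s\searrow0$, for all $x>0$. It is *slowly varying* if $p=0$.

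**Theorem 4: stable limits and their domains of attraction.** *Let $v$ be strictly averse. There are constants $s_n$ for which (4.1) has a nontrivial limit if and only if one of the following holds.*

*(a) $G$ is regularly varying at $0$ with an index $p\in[1,\infty)$, and as $s\searrow0$, $G(s)/s\to0$ while $g(s)/g(-s)$ has a limit in $[0,\infty]$.*

*(b) $W$ is positive and slowly varying at $0$.*

*In case (a) one can choose $s_n$ with $nG(s_n)/s_n\to1$. The limit is then $\mathcal R_h$ for*

$$h(x)=\begin{cases}\beta_+x^p&\text{for }x>0,\\ \beta_-|x|^p&\text{for }x<0,\end{cases}\qquad\beta_\pm\in(0,\infty],\ \text{not both infinite}, \tag{4.4}$$

*with $\beta_\pm=\lim g(\pm s)/G(s)$. In case (b) one can take $s_n=W(1/n)$ for large $n$, and the limit is $\mathcal R_h$ for $h=\delta_{[0,1]}$. Whatever the constants $s_n$, a nontrivial limit has a generator of the form (4.4) or $\delta_{[0,\sigma]}$ with $0<\sigma<\infty$.*

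**Proof.** For a generator $h$ and $t>0$, the set $\{x\mid h(x)\le t|x|\}$ is a closed interval containing $0$. Denote its length by $\ell_h(t)$. If $f_n\to h$ in $\mathcal H$, pointwise convergence away from two points gives

$$\ell_h(t')\le\liminf\ell_{f_n}(t)\le\limsup\ell_{f_n}(t)\le\ell_h(t)\qquad(0<t'<t). \tag{4.5}$$

For the generators (4.2) we have $\ell_{h_n}(t)=W(t/n)/s_n$.

*Sufficiency.* Under (a), $G(s)/s$ is positive and continuous for small $s>0$, and it tends to $0$. So we can choose $s_n\to0$ as stated. For $x>0$,

$$h_n(\pm x)=\frac{nG(s_n)}{s_n}\cdot\frac{G(s_nx)}{G(s_n)}\cdot\frac{g(\pm s_nx)}{G(s_nx)}\to\beta_\pm x^p.$$

Hence $h_n\to h$ in $\mathcal H$.

Under (b), $\ell_{h_n}(t)\to1$ for every $t$. By (4.5), every cluster point $h$ has $\ell_h\equiv1$, so it is the indicator of an interval of length $1$. In both cases Theorems 1 and 3 give convergence to the stated limit and show that it is nontrivial.

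*Necessity.* Suppose the limit is nontrivial. By Theorem 3, all cluster points of $h_n$ are translates of one generator $h\ne\delta_{\{0\}}$, whose zero set has finite length $\sigma$. The ratios $\psi_\pm(s)=g(\pm s)/s$ are positive and nondecreasing. It follows that $s_n\to0$, for otherwise $\delta_{\{0\}}$ would be a cluster point.

Suppose first that $\sigma=0$. Then $h_n\to h$, and $n\psi_\pm(s_nx)\to h(\pm x)/x$ for all but at most two values of $x>0$. We use the following form of Feller's lemma [7, VIII.8, Lemma 3]. Let $\psi$ be monotone, $s_n\to0$, and $n\psi(s_nx)\to\chi(x)\le\infty$ on a dense set of $x>0$. If $\chi$ is finite and positive on some interval, then $\psi$ is regularly varying at $0$ and $\chi$ is a multiple of the corresponding power.

By that lemma, on each side of $0$ the function $h$ is either identically infinite or a multiple of a power. At least one side is of the second kind. Applied to $\min\{\psi_+,\psi_-\}$, the lemma shows that $G$ is regularly varying with some index $p\ge1$, and that $\min\{h(x),h(-x)\}$ is a multiple of $x^p$. If both sides are finite, their exponents must therefore both equal $p$. So $h$ has the form (4.4).

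For small $s$, let $n$ be the last index with $s_n>s$. Then $n\psi_\pm(s)$ lies between $n\psi_\pm(s_{n+1})$ and $n\psi_\pm(s_n)$, and so it tends to $\beta_\pm$ as $s\searrow0$. Hence $G(s)/s\to0$ and $g(s)/g(-s)\to\beta_+/\beta_-$. This is (a).

Now suppose that $\sigma>0$. With $r_n=s_{2n}/s_n$,

$$h_{2n}(x)=2h_n(r_nx)/r_n.$$

Pass to a subsequence along which $h_n\to f$, $h_{2n}\to\bar f$ and $r_n\to r\in[0,\infty]$. The quotient $h_n(\tau x)/\tau$ is nondecreasing in $\tau>0$. For each fixed $\tau$, apart from finitely many $x$, we thus have

$$\bar f(x)\ge2f(\tau x)/\tau\ \text{ if }0<\tau<r,\qquad \bar f(x)\le2f(\tau x)/\tau\ \text{ if }\tau>r.$$

The zero sets of $f$ and $\bar f$ both have length $\sigma$. So the first inequality forces $\tau\le1$ and the second forces $\tau\ge1$. Hence $r=1$, and letting $\tau\to1$ gives $\bar f=2f$ outside a countable set. The translates $f$ and $\bar f$ then have the same bounded zero set, so they coincide. Thus $f=2f$ outside a countable set, and $f$ is an indicator.

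Every cluster point is therefore the indicator of an interval of length $\sigma$. By (4.5), $W(t/n)/s_n\to\sigma$ for every $t>0$. Since $W$ is monotone, it is positive and slowly varying. This is (b). □

All the listed limits occur. For $p>1$, take $g(x)=\beta_\pm|x|^p$ near $0$. For $p=1$, take $\beta_\pm|x|/\log(1/|x|)$. On a side where the coefficient is infinite, use $|x|$ instead. In each case choose $s_n$ with $nG(s_n)/s_n\to\min\{\beta_+,\beta_-\}$. Case (b) is illustrated by $g(x)=e^{-1/|x|}$ near $0$, with $s_n=W(1/n)/\sigma$.

Unlike the index of a classical stable law, $p$ has no upper bound, and case (b) plays the part of $p=\infty$. For $h(x)=|x|^p/p$ with $p>1$ and conjugate exponent $q$, the integrand in (2.7) is $q^{-1}E[Q|\dot Q/Q|^q]$. It corresponds to the $L^q$-Fisher–Rao metric of Bauer et al. [1].

The ordinary case is $p=2$. It includes exponential regret, and there the limit can be computed.

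**Theorem 5: central limit.** *Let $v$ be a regret function with $v(x)=x+\frac12x^2+o(x^2)$ as $x\to0$. For every $X\in\mathcal L^\infty$, the sequence $nT_v^nE(X/n)$ converges to*

$$\mathcal G(X)=\sup_{Q\ge0,\ E[Q]=1}\Big\{E[XQ]-2\big(\arccos E[\sqrt Q\,]\big)^2\Big\}. \tag{4.6}$$

*With $\lambda(\theta)=2\theta/\sin\theta$ and $\lambda(0)=2$, one also has*

$$\mathcal G(X)=\inf_{\substack{C>\sup X\\ 0\le\theta\le\pi/2}}\Big\{C+\lambda(\theta)^2\,E\Big[\frac1{C-X}\Big]-2\lambda(\theta)\cos\theta-2\theta^2\Big\}. \tag{4.7}$$

**Proof.** Here $h_n(x)=n^2g(x/n)\to x^2/2$, so Theorems 1 and 2 apply. The integral in (2.7) becomes $2\int_0^1\|\frac d{dt}\sqrt{Q_t}\|_2^2\,dt$. The path $\sqrt{Q_t}$ lies on the unit sphere of $\mathcal L^2$, so the integral is at least $2\theta^2$, where $\cos\theta=E[\sqrt{Q_1}]$. Equality holds on the great circle

$$\sqrt{Q_t}=\frac{\sin((1-t)\theta)+\sin(t\theta)\sqrt{Q_1}}{\sin\theta},$$

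read as the constant path if $\theta=0$. This is a density path when $Q_1$ is bounded and bounded away from $0$. Such densities are $\mathcal L^1$-dense among all densities, and the expression in (4.6) is $\mathcal L^1$-continuous. This proves (4.6).

The function $-2(\arccos\beta)^2$ is concave on $[0,1]$, with derivative $2\lambda(\theta)$ at $\beta=\cos\theta$. Writing $\lambda=\lambda(\theta)$, we have

$$-2\big(\arccos E[\sqrt Q\,]\big)^2\le-2\theta^2+2\lambda\big(E[\sqrt Q\,]-\cos\theta\big),\qquad XQ+2\lambda\sqrt Q\le CQ+\frac{\lambda^2}{C-X}.$$

Together these give "$\le$" in (4.7).

For equality it is enough to treat simple $X$. For each $\theta$ there is then a unique $C>\sup X$, continuous in $\theta$, such that $Q=\lambda^2/(C-X)^2$ has expectation $1$. This $Q$ makes the second inequality an equation. The difference $E[\sqrt Q\,]-\cos\theta$ is nonpositive at $\theta=0$ and positive at $\theta=\pi/2$. At a zero of that difference the first inequality is an equation too. □

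The penalty in (4.6) never exceeds $\pi^2/2$, so $\mathcal G(X)\ge\sup X-\pi^2/2$. Infinitely many levels of slight doubt thus make a large loss count, however improbable it is. More precisely, putting mass $\sin^2\theta$ on $A_\varepsilon$ gives

$$\liminf_{\varepsilon\searrow0}\mathcal G(x1_{A_\varepsilon})\ge\max_{0\le\theta\le\pi/2}\{x\sin^2\theta-2\theta^2\}>0\qquad\text{for }x>2. \tag{4.8}$$

When $v$ is finite, no finite hierarchy behaves this way, as taking all $c^i=0$ in (2.1) shows. In particular, the convergence in Theorem 1 need not be uniform on bounded sets of losses.

## 5 Many levels versus one

Could a deep hierarchy be replaced by a single level with a more cautious regret function? The answer depends only on whether the generator takes finite positive values on both sides of its zero set.

**Theorem 6: collapse to one level.** *Let $h\in\mathcal H$ have a bounded zero set. Then $\mathcal R_h=T_wE$ for some regret function $w$ if and only if at least one of $I_-$ and $I_+$ is empty. In that case $w$ is a translate of $\Phi_1$.*

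**Proof.** We always have

$$\mathcal R_h\le T_{\Phi_1}E,\qquad\mathcal R_h\le T_{\Phi_{1/2}}^2E. \tag{5.1}$$

For Lipschitz $h$, this follows by solving (2.3) with equality, with $c$ constant or a Lipschitz approximation to a function constant on each half of $[0,1]$. The general case follows because $\Phi_t^{[L]}\le\Phi_t$ and $\mathcal R_{h^{[L]}}\to\mathcal R_h$.

*Sufficiency.* Suppose $I_-$ is empty, and translate so that $h=\infty$ on $(-\infty,0)$. Every $h$-path with $Y_0\ge X$ then has $Y_t\ge c_t$. Put $C=\max_tc_t$ and $U_t=\max\{Y_t-C,0\}$. Since $Y_t$ is nondecreasing, $Y_1=C+U_1$. Since $h$ is nondecreasing on $[0,\infty)$, we have $\dot U\ge h(U)$.

Suppose instead that $I_+$ is empty, and translate so that $h=\infty$ on $(0,\infty)$. Now $c_t\ge Y_t\ge X$. Put $C=\sup X$ and $U_t=\min\{Y_t-C,0\}$. Then $c_t\ge C$ and $Y_1\ge C+U_1$. Again $\dot U\ge h(U)$, because $h$ is nonincreasing on $(-\infty,0]$.

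In both cases $U_0\ge X-C$. Comparison with each flow $\Phi^{[L]}$ gives $Y_1\ge C+\Phi_1(X-C)$. Hence $\mathcal R_h\ge T_{\Phi_1}E$, and (5.1) gives equality.

*Necessity.* Suppose $\mathcal R_h=T_wE$. This differs from $E$, so the fixed points of $w$ form a bounded interval. By the Lemma, $w$ is a translate of $\Phi_1$. Therefore $T_{\Phi_1}E\le T_{\Phi_{1/2}}^2E$.

Assume that both $I_+$ and $I_-$ are nonempty. Take solutions $y_t\in I_+$ for $t\le1$ and $z_t\in I_-$ for $t\ge0$, and put

$$F_+(t)=1/h(y_t),\qquad F_-(t)=1/h(z_t).$$

Then $F_+$ is strictly decreasing and $F_-$ is strictly increasing. The solutions travel finite distances, so

$$\int_{-\infty}^0\frac{dt}{F_+(t)}=y_0-b<\infty,\qquad\int_0^\infty\frac{dt}{F_-(t)}=-a-z_0<\infty. \tag{5.2}$$

Fix $s\le0\le u$. By (3.1), $\Phi_1'(y_s)>1>\Phi_1'(z_u)$. Let $X$ take the values $y_s$ and $z_u$ with probabilities $\varepsilon$ and $1-\varepsilon$, chosen so that $E[\Phi_1'(X)]=1$. By convexity, $C=0$ attains the infimum defining $T_{\Phi_1}E(X)$. Hence

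$$E[\Phi_1(X)]\le T_{\Phi_{1/2}}^2E(X)\le C+E\big[\Phi_{1/2}(\Phi_{1/2}(X)-C)\big]$$

for all $C$, with equality at $C=0$. Differentiating there gives $E[\Phi_{1/2}'(\Phi_{1/2}(X))]=1$. By (3.1), the two derivative identities say that

$$\varepsilon\,\frac{F_+(s+t)-F_+(s+1)}{F_+(s+1)}=(1-\varepsilon)\,\frac{F_-(u+1)-F_-(u+t)}{F_-(u+1)}\qquad\text{for }t=0\text{ and }t=\tfrac12.$$

Eliminating $\varepsilon$ yields

$$\frac{F_+(s+1)-F_+(s+\frac12)}{F_+(s+\frac12)-F_+(s)}=\frac{F_-(u+1)-F_-(u+\frac12)}{F_-(u+\frac12)-F_-(u)}.$$

Since $s$ and $u$ vary independently, both sides equal a constant $\rho>0$.

If $\rho\le1$, the increments of $F_-$ over successive half-steps are bounded, so $F_-(t)=O(t)$ as $t\to\infty$. If $\rho\ge1$, the same holds for $F_+$ going backward, so $F_+(-t)=O(t)$. Either conclusion contradicts (5.2). □

The central limit $\mathcal G$ is therefore not an optimized certainty equivalent, and neither is any stable limit (4.4) with both coefficients finite. In the other direction, whenever collapse occurs, $\Phi_1$ is constant on a left half-line or infinite on a right half-line. The function $e^x-1$ is neither. So the log-exponential quantifier $\log E[\exp X]$ is not the limit of $T_{v_n}^nE$ for any choice of regret functions $v_n$.

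Three of the stable limits that do collapse are familiar. With $\overline q_\alpha$ denoting the superquantile, or conditional value-at-risk, of [13], computing $\Phi_1$ gives

$$\begin{array}{lcl}
h(x)=\beta x+\delta_{[0,\infty)}(x)&\longleftrightarrow&\mathcal R_h(X)=\overline q_\alpha(X)\ \text{ for }\ \alpha=1-e^{-\beta},\\[2pt]
h(x)=-\beta x+\delta_{(-\infty,0]}(x)&\longleftrightarrow&\mathcal R_h(X)=e^{-\beta}E[X]+(1-e^{-\beta})\sup X,\\[2pt]
h(x)=\delta_{[0,\sigma]}(x)&\longleftrightarrow&\mathcal R_h(X)=E[\max\{X,\ \sup X-\sigma\}].
\end{array} \tag{5.3}$$
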